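\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf A Short Proof of Optimality of the Greedy Analog to Digital
Converter with a Uniform Quantizer of Sufficient Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osqui and Megretski proved that a greedy Analog to Digital Converter (ADC)
minimizes the worst-case average intensity of the filtered conversion error
among all causal ADCs with the same output levels. Their theorem assumes inputs
in $[-1,1]$, uniformly spaced levels with step at most $2$, and a quantizer
range above an explicit bound. We give a shorter proof of the full theorem. One
identity expresses the argument of the quantizer through the current input and
past errors, after which the classical no-overload induction applies directly.
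The proof works under a weaker range condition. We show that this condition is
necessary and sufficient for the conclusion to hold for all nondecreasing
intensity functions.
\end{abstract}

\section{INTRODUCTION AND MOTIVATION}

An Analog to Digital Converter (ADC) replaces each sample of a real signal by
one of finitely many levels, without seeing the samples still to come. A
Delta-Sigma Modulator (DSM) does this by rounding inside a feedback loop, so
that later outputs compensate for earlier errors. It is natural to ask when so
simple a device is the best of all causal converters.

In signal processing, a standard induction shows that the quantizer of a DSM
never overloads if the $\ell_1$ norm of the error feedback filter is small
enough relative to the number of levels \cite{KC,ST}. Convenient statements are
\cite[Proposition 3.1]{CGKSY} and \cite[Proposition 1]{OIN}. These two
statements bound the error of a given converter and do not compare it with
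other converters.

In control, Azuma and Sugie \cite{AS} studied quantizers that consist of a
linear system in feedback with uniform rounding. They identified the greedy
feedback law used below as optimal within that class, for a peak error
criterion.

Osqui, Megretski and Roozbehani posed the design problem over all causal ADCs,
with a worst-case average cost on the filtered error. They treated first-order
filters in \cite{OMR1} and computed lower bounds from a Bellman inequality in
\cite{OMR2}. Osqui and Megretski \cite{OM} then proved that the greedy ADC is
optimal for filters of any order, provided that its quantizer is uniform, with
step at most $2$ and sufficient range (see also \cite{Thesis}). They call this
separation of quantization and control. Theirs is the simplest earlier proof
that we know of.

This paper reproves their theorem. For the lower bound we keep their choice of
input, which takes two sentences. For the upper bound they analyze an auxiliary
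converter with infinitely many levels and then transfer the result to the
actual one. We remove this construction by observing that their hypothesis
implies the classical no-overload condition. The induction under that condition
is not new; our contribution is the reduction to it. We also show that the
reduction loses nothing: if the condition fails, then for some intensity
function no ADC attains the performance asserted in the theorem. No outside
result is used in the proofs.

\subsection*{Notation and Terminology:}
\begin{itemize}
\item Signals are real sequences indexed by $\mathbb Z_+=\{0,1,\dots\}$, and
are zero at negative times.
\item A causal filter is a formal series $S(z)=\sum_{l\ge0}s_lz^{-l}$, acting
by $(Sv)[n]=\sum_{l=0}^n s_lv[n-l]$. It has a causal inverse if $s_0\ne0$, and
is strictly causal if $s_0=0$.
\item We write $\|S\|=\sum_l|s_l|\in[0,\infty]$. The triangle inequality gives
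$\|ST\|\le\|S\|\,\|T\|$.
\end{itemize}

\section{Problem Formulation}

We use the model of \cite{OMR1,OM}.

\subsection{Analog to Digital Converters}

An ADC $\Psi$ with alphabet $U\subset\mathbb R$ maps each input
$r:\mathbb Z_+\to[-1,1]$ to an output $u:\mathbb Z_+\to U$, with $u[n]$
determined by $r[0],\dots,r[n]$. We write $\mathcal Y_U$ for the set of all
such maps.

\subsection{Asymptotic Weighted Average Intensity (AWAI) of a Signal}

Fix a shaping filter with scalar input $w$ and scalar output $q$,
\begin{equation}
x[n+1]=Ax[n]+Bw[n],\qquad q[n]=Cx[n],\qquad x[0]=0, \label{LG}
\end{equation}
such that $g:=CB\neq0$. Its transfer function is
$G(z)=gz^{-1}+CABz^{-2}+\cdots$. Let $\phi(q)=f(|q|)$, where
$f:[0,\infty)\to[0,\infty)$ is nondecreasing. The AWAI of $w$ is
\[
\eta_{G,\phi}(w)=\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\phi(q[n]).
\]

\subsection{ADC Performance Measure}

An ADC is charged the AWAI of its error $w=r-u$ under the least favorable
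input:
\[
\mathcal J_{G,\phi}(\Psi)
=\sup_{r:\mathbb Z_+\to[-1,1]}\eta_{G,\phi}\big(r-\Psi(r)\big).
\]

\subsection{ADC Optimization}

The problem is to minimize $\mathcal J_{G,\phi}$ over $\mathcal Y_U$, with $G$,
$\phi$ and $U$ fixed. A minimizer is called optimal.

\section{Our Approach}

At time $n$, every ADC incurs the normalized error
$e[n]=q[n+1]/g=y[n]+r[n]-u[n]$, where the offset $y[n]$ is fixed by the past.
With levels spaced $\delta\le 2$ apart, the input can force
$|e[n]|\ge\delta/2$. Rounding achieves $|e[n]|\le\delta/2$ unless $y[n]+r[n]$
overloads the quantizer. The only difficulty is to exclude overload.

The proof in \cite{OM} does so in five steps:
\begin{enumerate}
\item bound the error of a converter with the infinite alphabet
$\delta\mathbb Z$;
\item deduce a bound on a filtered version of its output;
\item invert that filter to bound the output itself;
\item sharpen this bound, using that the output lies in $\delta\mathbb Z$;
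\item conclude that the finite converter has the same trajectory.
\end{enumerate}
We instead invert the shaping filter before making any estimate. Put
\begin{equation}
P(z)=1-\frac{g}{zG(z)}=\sum_{l\ge1}p_lz^{-l}, \label{P}
\end{equation}
which is strictly causal because $zG(z)$ has constant term $g$. Both $r$ and
$u$ then cancel from the offset, leaving $y=Pe$. Thus small past errors give a
small offset, which gives a small present error. This induction runs on the
actual converter. It needs no second converter, no bound on the output, no
integrality argument and no comparison of trajectories.

\section{Main Result}

For $\delta\in(0,2]$ and $M\in\mathbb N\cup\{\infty\}$, let
$U_M=\{m\delta: m\in\mathbb Z,\ |m|\le M\}$. Let $K_M(\theta)$ be the point of
$U_M$ nearest to $\theta$, the smaller one in case of a tie. The greedy ADC
$\widehat\Psi\in\mathcal Y_{U_M}$ computes the state $x$ of \eqref{LG} driven
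by $w=r-u$, and outputs
\begin{equation}
u[n]=K_M\big(g^{-1}CAx[n]+r[n]\big). \label{greedy}
\end{equation}
As in \cite{OM}, write \eqref{LG} as a difference equation
$q[n+1]=\sum_{i=0}^ka_iq[n-i]+\sum_{j=0}^kb_jw[n-j]$. In terms of transfer
functions,
\begin{equation}
zG(z)=\frac{b(z)}{a(z)},\qquad
a(z)=1-\sum_{i=0}^ka_iz^{-i-1},\qquad
b(z)=\sum_{j=0}^kb_jz^{-j}. \label{ab}
\end{equation}
Here $b_0=g\ne0$, so we may define $F(z)=1/b(z)=\sum_{l\ge0}c_lz^{-l}$.

\medskip
\begin{theorem}[Osqui and Megretski \cite{OM}]\label{main}
Let $CB\ne0$ and $\delta\in(0,2]$, and set
\[
\beta=\left[|CB|\frac\delta2\left(1+\sum_{i=0}^k|a_i|\right)
+\sum_{j=0}^k|b_j|\right]\sum_{l=0}^\infty|c_l|.
\]
Suppose that $M\delta>\beta-\delta$ or $M=\infty$. Then, for every
nondecreasing $f:[0,\infty)\to[0,\infty)$ and $\phi(q)=f(|q|)$,
\begin{equation}
\mathcal J_{G,\phi}(\Psi)\ge\mathcal J_{G,\phi}(\widehat\Psi)
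=\phi(|CB|\delta/2)\qquad\forall\,\Psi\in\mathcal Y_{U_M}. \label{opt}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The complete argument is in the Appendix.
\end{IEEEproof}

\medskip
\begin{remark}
The statement in \cite{OM} also assumes $M\delta>1$. We do not need this
assumption.
\end{remark}

\medskip
The proof uses the hypothesis on $M$ only through the no-overload condition
\eqref{sharp} below, which cannot be weakened. The next theorem is a supplement
and is not used in proving Theorem~\ref{main}.

\medskip
\begin{theorem}\label{exact}
Let $CB\ne0$, $\delta\in(0,2]$ and $M<\infty$. Then \eqref{opt} holds for every
nondecreasing $f:[0,\infty)\to[0,\infty)$ if and only if
\begin{equation}
1+\frac\delta2\|P\|\le M\delta+\frac\delta2. \label{sharp}
\end{equation}
\end{theorem}

\begin{IEEEproof}
This is the second proof in the Appendix.
\end{IEEEproof}

\medskip
\begin{remark}
The two range conditions can be far apart. Take $G(z)=(z+0.9)/(z(z-1))$, with
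$a(z)=1-z^{-1}$ and $b(z)=1+0.9z^{-1}$, and take $\delta=0.1$. Then $\beta=20$
and $\|P\|=19$. Theorem~\ref{main} asks for $M\ge200$, while \eqref{sharp} asks
for $M\ge19$.
\end{remark}

\begin{remark}
Necessity in Theorem~\ref{exact} concerns all $f$ at once. When \eqref{sharp}
fails, the theorem does not decide whether \eqref{opt} holds for a prescribed
$f$, such as $f(t)=t^2$, or whether $\widehat\Psi$ remains optimal at a higher
cost.
\end{remark}

\section{CONCLUSION}

For a uniform quantizer with step at most $2$ and sufficient range, optimality
of the greedy ADC follows from a midpoint input and one induction on the
identity $y=Pe$. The range that this induction requires is exactly the range in
which the conclusion of Osqui and Megretski holds for all nondecreasing
intensity functions.

\section{APPENDIX}

\subsection*{Proof of Theorem \ref{main}}

Put $e[n]=q[n+1]/g$ and $y[n]=g^{-1}CAx[n]$. For any ADC, \eqref{LG} gives
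$e=y+w$, and \eqref{P} gives $w=(1-P)e$. Hence
\begin{equation}
e[n]=y[n]+r[n]-u[n],\qquad y[n]=\sum_{l=1}^np_l\,e[n-l]. \label{key}
\end{equation}

\emph{Lower bound.} Fix $\Psi\in\mathcal Y_{U_M}$. Since $y[n]$ depends only on
earlier inputs and $\delta\le2$, we can choose $r[n]\in[-1,1]$ recursively so
that $y[n]+r[n]\in\delta/2+\delta\mathbb Z$. As $u[n]\in\delta\mathbb Z$, this
gives $|e[n]|\ge\delta/2$ for all $n$, so
$\mathcal J_{G,\phi}(\Psi)\ge\phi(|g|\delta/2)$.

\emph{Upper bound.} By \eqref{P} and \eqref{ab}, $gaF=1-P$ and $bF=1$, so
\[
\beta=\frac\delta2|g|\,\|a\|\,\|F\|+\|b\|\,\|F\|
\ge\frac\delta2\big(1+\|P\|\big)+1.
\]
Run $\widehat\Psi$ on any input, and suppose that $|e[j]|\le\delta/2$ for all
$j<n$, which is vacuous for $n=0$. By \eqref{key},
\begin{equation}
|y[n]+r[n]|\le1+\frac\delta2\|P\|\le\beta-\frac\delta2
\le M\delta+\frac\delta2. \label{step}
\end{equation}
Thus $y[n]+r[n]$ is within $\delta/2$ of its nearest point in $U_M$, which is
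$u[n]$ by \eqref{greedy}. That is, $|e[n]|\le\delta/2$. By induction this holds
for all $n$, so $\mathcal J_{G,\phi}(\widehat\Psi)\le\phi(|g|\delta/2)$.
Together with the lower bound, this is \eqref{opt}. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{exact}}

If \eqref{sharp} holds, use it in place of the last two inequalities of
\eqref{step}. The preceding proof then gives \eqref{opt}.

If \eqref{sharp} fails, choose an integer $L\ge1$ and $t\in(0,\delta/2)$ with
\[
1+t\sum_{l=1}^L|p_l|>M\delta+\frac\delta2.
\]
Fix any $\Psi\in\mathcal Y_{U_M}$, and split $\mathbb Z_+$ into consecutive
blocks $\{N-L,\dots,N\}$. When a block begins, the number
$v=\sum_{l>L}p_le[N-l]$ is already determined. Pick $s\in\{-1,1\}$ with
$sv\ge0$. For $l=L,\dots,1$ in turn, choose $r[N-l]\in[-1,1]$ so that
\[
y[N-l]+r[N-l]\in st\sgn(p_l)+\delta\mathbb Z,
\]
and then take $r[N]=s$.

Suppose that $|e[n]|\le\delta/2$ throughout the block. For $1\le l\le L$ we
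have $e[N-l]\in st\sgn(p_l)+\delta\mathbb Z$, and $t<\delta/2$ forces
$e[N-l]=st\sgn(p_l)$. Then \eqref{key} yields
\[
s\,e[N]=sv+t\sum_{l=1}^L|p_l|+1-s\,u[N]>\frac\delta2,
\]
a contradiction. So every block contains a time $n$ with
$|q[n+1]|>|g|\delta/2$. If $f$ is the indicator function of
$(|g|\delta/2,\infty)$, it follows that
\[
\mathcal J_{G,\phi}(\Psi)\ge\frac1{L+1}>0=\phi(|g|\delta/2).
\]
This applies to $\Psi=\widehat\Psi$, so \eqref{opt} fails for this $f$.
\hfill$\blacksquare$

\end{document}
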